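# Negentropy is the price of Gaussian noise in NCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise contrastive estimation (NCE) fits an unnormalized density by training a classifier to tell data from noise, and the default noise is Gaussian. Lee, Pabbaraju, Sevekari and Risteski exhibited a log-concave product distribution on which this default is exponentially inefficient in the dimension. Their proof depends on independence of the coordinates, and it leaves open which other distributions are affected.

We answer this question for all log-concave distributions. For exponential families with polynomial statistics of fixed degree, NCE with the best Gaussian noise loses a factor exp(Θ(N)) against maximum likelihood, up to constant factors. Here N is the KL divergence from the data to the nearest Gaussian, and no constant depends on the dimension. The result follows from a new inequality: on log-concave measures, √N changes by at most a universal constant times the square root of the Bhattacharyya distance. This inequality also gives a dimension-free reverse Pinsker inequality, and an exp(Ω(N/K²)) barrier for annealing through K log-concave stages.

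## 1 Introduction

Noise contrastive estimation (Gutmann and Hyvärinen, 2012) learns a density known up to normalization without computing a partition function. It runs logistic regression between samples of the data distribution $P_*$ and samples of a chosen noise distribution $Q$, and reads off the density from the fitted log-odds. The classifier is informative only where the two distributions overlap.

The cost of poor overlap has been documented empirically (Rhodes et al., 2020), for the optimization landscape (Liu et al., 2022), and for normalizing constants (Chehab et al., 2023). The usual precaution is to take a Gaussian with the mean and covariance of the data. Lee et al. (2022) showed that this is not enough. If the coordinates are independent with density proportional to $e^{-x^4/\sigma^4}$, the Hessian of the loss is exponentially small and the asymptotic error is exponentially large. Their argument uses tensorization of the Hellinger affinity. Without independence, a distribution can be far from Gaussian in KL divergence and still share half its mass with a Gaussian.

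Our main contribution is to show that log-concavity rules this out, at every scale and in every dimension. The best overlap between a log-concave distribution and a Gaussian is $\exp(-\Theta(N))$, where $N$ is the *negentropy*: the expected log-likelihood that the true model gains over the best Gaussian fit. The cost of Gaussian noise is therefore exponential in what there is to learn beyond the mean and covariance. It is polynomial in the dimension $d$ exactly when a Gaussian is already within $O(\log d)$ nats of the data.

## 2 Overview of Results

A log-concave distribution will always mean one with a log-concave density on $\mathbb R^d$. Lowercase letters denote densities, $h$ is differential entropy, and $\gamma=\mathcal N(0,I)$. The constants $c,C,C_0,C_1,C_2$ are positive and universal, while $c_k,C_k$ depend only on a degree $k$. We do not optimize them.

**Definition.** Let $\gamma_P$ be the Gaussian with the mean and covariance of $P$. The negentropy and the Bhattacharyya distance are
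$$N(P)=\mathrm{KL}(P\|\gamma_P)=\tfrac12\log\det\big(2\pi e\,\mathrm{Cov}(P)\big)-h(P),\qquad B(P,Q)=-\log\int\sqrt{pq}.$$

Negentropy is affine invariant, and it is the minimum of $\mathrm{KL}(P\|G)$ over Gaussians $G$. Jensen's inequality gives $2B(P,Q)\le \mathrm{KL}(P\|Q)$. Our main theorem supplies a converse.

**Theorem 1 (Negentropy controls overlap).** *For every $d$ and all log-concave $P,Q$ on $\mathbb R^d$,*
$$\Big|\sqrt{N(P)}-\sqrt{N(Q)}\Big|\le C\sqrt{B(P,Q)}.$$
*In particular, $B(P,G)\ge cN(P)$ for every Gaussian $G$, and*
$$cN(P)\le B(P,\gamma_P)\le \tfrac12N(P).$$

Since $\int\sqrt{pq}\ge1-\mathrm{TV}(P,Q)$, the theorem contains a dimension-free reverse Pinsker inequality:
$$\mathrm{KL}(P\|\gamma_P)\le C\log\frac1{1-\mathrm{TV}(P,\gamma_P)}.$$
The closest earlier bound we know is due to Meckes and Meckes (2014). It reads $\mathrm{KL}\le C\max\{\log^2(d/\mathrm{TV}),\,d\log(d+1)\}\,\mathrm{TV}$, and the slicing theorem improves $d\log(d+1)$ to $d$. The thin-shell theorem (Klartag and Lehec, 2025b) and the concentration of information (Bobkov and Madiman, 2011a) bound the variance of the log-likelihood ratio by $O(d)$. That gives no control of the overlap when $N\lesssim\sqrt d$.

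We apply Theorem 1 to models
$$p_\theta(x)=b(x)\exp(\theta^\top T(x)),\qquad T=(S,1),$$
where $b\ge0$ is fixed and the coordinates of $T$ are linearly independent polynomials of degree at most $k$. The last coordinate of $\theta$ serves as a free log-normalizer. The data distribution is $P_*=P_{\theta_*}$, and the NCE loss is
$$L(\theta)=\tfrac12\,\mathbb E_{P_*}\log\Big(1+\frac q{p_\theta}\Big)+\tfrac12\,\mathbb E_Q\log\Big(1+\frac{p_\theta}q\Big).$$
The empirical loss $L^n$ uses $n$ independent samples from each distribution, and $\hat\theta_n$ is its minimizer.

Let $\Sigma$ be the asymptotic covariance of $\sqrt n(\hat\theta_n-\theta_*)$, restricted to the coefficients of $S$. Put $F=\mathbb E_{P_*}[TT^\top]$ and $\mathcal I=\mathrm{Cov}_{P_*}(S)$. Then $\mathcal I^{-1}$ is the Cramér–Rao benchmark, which maximum likelihood attains in regular families.

**Theorem 2 (Statistical complexity of Gaussian noise).** *Let $P_*$ be log-concave and $N=N(P_*)$.*

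*(a) For every Gaussian $Q$,*
$$\nabla^2L(\theta_*)\preceq C_ke^{-cN}F,\qquad \Sigma\succeq c_ke^{cN}\,\mathcal I^{-1}.$$
*If $Q$ is a mixture of $m$ Gaussians, the same holds with $cN-\frac14\log m$ in place of $cN$.*

*(b) For $Q=\gamma_{P_*}$,*
$$\nabla^2L(\theta_*)\succeq c_ke^{-(2k+1)N}F,\qquad \Sigma\preceq C_ke^{(2k+1)N}\,\mathcal I^{-1}.$$

*(c) If $Q$ is a Gaussian that belongs to the model, then for every $n$ the loss $L^n$ has no minimizer with probability at least $1-2ne^{-cN}$.*

The example of Lee et al. has $k=4$ and $N=\Theta(d)$, so part (a) recovers their Hessian and asymptotic variance bounds. The bounds now hold in every parameter direction and for every Gaussian, and part (b) matches the order of the exponent.

Theorem 1 has two further consequences. First, the log-likelihood ratio has the lower tail one would expect from a sum of about $N$ independent terms.

**Corollary 3 (Lower tail of the likelihood ratio).** *Let $P$ be log-concave with $N=N(P)>0$, and let $g$ be any Gaussian density. For $X\sim P$ and $0\le t\le N$,*
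$$\Pr\Big[\log\frac{p(X)}{g(X)}\le N-t\Big]\le e^{-ct^2/N}.$$

The second concerns annealing, which Lee et al. suggest as a remedy. Chehab et al. (2023) prove benefits of annealing in the limit of many stages. Because Theorem 1 applies to distant pairs, it constrains any finite number of stages.

**Corollary 4 (Annealing with few stages).** *Let $P_0$ be Gaussian and let $P_1,\dots,P_K=P_*$ be log-concave. Then some $j$ satisfies*
$$B(P_{j-1},P_j)\ge cN(P_*)/K^2.$$
*If $p_{j-1}>0$ wherever $p_j>0$, then NCE with data $P_j$ and noise $P_{j-1}$ obeys the bounds of Theorem 2(a), with $N(P_*)/K^2$ in place of $N$.*

This covers geometric interpolation, gradual addition of Gaussian noise, and replacement of coordinates by Gaussian ones. Section 5 shows that the exponent cannot be improved.

## 3 Negentropy controls overlap: Proof of Theorem 1

We first compare two measures $P,P'$ in terms of
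$$\delta=\min\{\mathrm{KL}(P\|P'),\ \mathrm{KL}(P'\|P)\}.$$
To first order, transporting $P$ to $P'$ changes the negentropy by the inner product of $J-I$ and $\tau-I$. Here $J$ is the Jacobian of the transport map and $\tau$ is a Stein kernel of $P$. Section 3.1 bounds $\tau-I$ by the KL divergence to $\gamma$, and Section 3.2 bounds $J-I$ by $\delta$. Section 3.3 controls the change of covariance, which is what allows $\delta$ to be large. Section 3.4 combines these estimates and passes from $\delta$ to $B$.

We use the functions
$$\ell(t)=t-1-\log t,\qquad \psi(t)=\ell(\min\{t,1/t\})=\min\{\ell(t),\ell(1/t)\}.$$
With $s=\min\{t,1/t\}$, they satisfy
$$\tfrac12(1-s)^2\le\psi(t)\le|\log t|\le1+\psi(t),\qquad \psi(t)\le2(1-s)^2\ \text{ if } s\ge\tfrac12. \tag{1}$$
Scalar functions act on symmetric matrices through their eigenvalues, and $\|\cdot\|$ is the Frobenius norm.

Call $P$ *regular* if it has density $e^{-V}$ on a bounded open convex set $\Omega$, where $V$ is smooth and convex on a neighborhood of $\overline\Omega$. Invertible affine maps preserve regularity. Appendix B removes this assumption.

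### 3.1 Bounding the Stein kernel in terms of KL divergence

Let $P$ be regular and centered, and let $X\sim P$. We use the following facts about moment measures (Cordero-Erausquin and Klartag, 2015; Klartag, 2014; see also Chen and Klartag, 2026, Section 2). There is a smooth convex $\varphi:\mathbb R^d\to\mathbb R$ such that:

- $\nu=e^{-\varphi}dy$ is a probability measure;
- $\nabla\varphi$ is a diffeomorphism onto $\Omega$ that pushes $\nu$ to $P$;
- $H=\nabla^2\varphi$ is positive definite and bounded.

We translate $\varphi$ so that $\nu$ is centered. The change of variables formula reads
$$\log\det H=V(\nabla\varphi)-\varphi. \tag{2}$$
Set $\tau=H\circ(\nabla\varphi)^{-1}$, so that $\tau(X)$ has the law of $H$ under $\nu$. Integration by parts against $e^{-\varphi}$ shows that $\tau$ is a Stein kernel (Fathi, 2019). That is, for every smooth vector field $f$ on $\mathbb R^d$,
$$\mathbb E[X\cdot f(X)]=\mathbb E\operatorname{tr}\big(Df(X)\,\tau(X)\big). \tag{3}$$
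In particular, $\mathbb E\tau=\mathrm{Cov}(P)$.

Define
$$\mathcal Lf=\operatorname{tr}(H^{-1}\nabla^2f)-\nabla V(\nabla\varphi)\cdot\nabla f,\qquad \Gamma(f,g)=H^{-1}\nabla f\cdot\nabla g.$$
For smooth $f,g$, one of them compactly supported, $\int g\,\mathcal Lf\,d\nu=-\int\Gamma(f,g)\,d\nu$. The inequality of Brascamp and Lieb (1976) states that $\mathrm{Var}_\nu f\le\int\Gamma(f,f)\,d\nu$ for smooth bounded $f$. Differentiating (2) twice gives, entrywise,
$$\mathcal LH+H=H\,\nabla^2V(\nabla\varphi)\,H+R,\qquad R_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH). \tag{4}$$
This is Lemma 3.1 of Chen and Klartag (2026), whose proof does not use their isotropic normalization.

Chen and Klartag apply $\mathcal L$ to $\operatorname{tr}H^2$ and obtain $\mathbb E\|\tau-I\|^2\le d$ for isotropic $P$. We need the negentropy in place of $d$. To get it, we adapt their computation to test functions that see only the large eigenvalues. Write $u[x,y]=\frac{u(x)-u(y)}{x-y}$, with $u[x,x]=u'(x)$.

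**Lemma 5.** *Let $u,v:\mathbb R\to\mathbb R$ be smooth, with $u\ge0$ on $[0,\infty)$. Suppose that for some $\kappa>0$ and all $x,y>0$,*
$$\tfrac12\big(xu(x)+yu(y)\big)+xy\,u[x,y]\ \ge\ \kappa\,xy\,v[x,y]^2. \tag{5}$$
*Then*
$$\kappa\big(\mathbb E_\nu\|v(H)\|^2-\|\mathbb E_\nu v(H)\|^2\big)\le\mathbb E_\nu\operatorname{tr}(Hu(H)).$$

*Proof.* Let $U'=u$ and $f=\operatorname{tr}U(H)$, which is smooth and bounded. Fix a point and rotate coordinates so that $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ there. Put
$$t_{abc}=\frac{(\partial_{abc}\varphi)^2}{\lambda_a\lambda_b\lambda_c},$$
which is nonnegative and symmetric in its indices.

The derivative of a matrix function is given by divided differences (Bhatia, 1997, Theorem V.3.3), so $\partial_c\,u(H)_{ab}=u[\lambda_a,\lambda_b]\,\partial_{abc}\varphi$. Since $\partial_cf=\operatorname{tr}(u(H)\partial_cH)$, we obtain
$$\mathcal Lf=\operatorname{tr}(u(H)\mathcal LH)+\sum_{a,b,c}t_{abc}\,\lambda_a\lambda_b\,u[\lambda_a,\lambda_b].$$
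In the same way,
$$D:=\sum_{a,b}\Gamma\big(v(H)_{ab},v(H)_{ab}\big)=\sum_{a,b,c}t_{abc}\,\lambda_a\lambda_b\,v[\lambda_a,\lambda_b]^2.$$

Substitute (4) into the formula for $\mathcal Lf$. The term containing $\nabla^2V$ is nonnegative, because $u(H)\succeq0$. By symmetry of $t_{abc}$,
$$\operatorname{tr}(u(H)R)=\sum_{a,b,c}t_{abc}\lambda_au(\lambda_a)=\sum_{a,b,c}t_{abc}\,\frac{\lambda_au(\lambda_a)+\lambda_bu(\lambda_b)}2.$$
Hence (5) gives the pointwise inequality
$$\kappa D\le\mathcal Lf+\operatorname{tr}(Hu(H)).$$

Appendix A constructs smooth compactly supported functions $0\le\chi_r\le1$ with $\chi_r\to1$ pointwise and $\int|\mathcal L\chi_r|\,d\nu\to0$. Since $f$ is bounded, $\int\chi_r\mathcal Lf\,d\nu=\int f\mathcal L\chi_r\,d\nu\to0$. Fatou's lemma therefore gives $\kappa\,\mathbb E_\nu D\le\mathbb E_\nu\operatorname{tr}(Hu(H))$. To finish, apply the Brascamp–Lieb inequality to each entry of $v(H)$. ∎

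**Lemma 6.** *Let $P$ be regular and centered.*

*(a) $\mathbb E\|\tau\|^2\le2\|\mathrm{Cov}(P)\|^2$.*

*(b) If $\mathrm{Cov}(P)\preceq I$, then $\mathbb E\|\tau-I\|^2\le4000\,\mathrm{KL}(P\|\gamma)$.*

Part (a) is due to Chen and Klartag (2026) in the isotropic case and to Letwin (2026, Theorem 2.5) in general. Part (b) is the new estimate. It runs opposite to the HSI inequality of Ledoux et al. (2015), which bounds relative entropy using the Stein discrepancy and Fisher information.

*Proof.* For (a), take $u(t)=v(t)=t$ in Lemma 5. Condition (5) holds with $\kappa=2$, and $\mathbb E_\nu H=\mathrm{Cov}(P)$.

For (b), we first show that
$$\mathbb E_\nu\operatorname{tr}\ell(H)\le2\,\mathrm{KL}(P\|\gamma). \tag{6}$$
Let $\varphi^*$ be the Legendre transform of $\varphi$. Since $e^{-\varphi}$ is a centered probability density, the functional Santaló inequality (Artstein-Avidan et al., 2004) gives $\int e^{-\varphi^*}\le(2\pi)^d$. Nonnegativity of relative entropy then gives
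$$h(P)\le\mathbb E\varphi^*(X)+d\log2\pi.$$
Also $h(\nu)=\mathbb E_\nu\varphi$, and $\varphi(y)+\varphi^*(\nabla\varphi(y))=y\cdot\nabla\varphi(y)$ has $\nu$-mean $d$. Therefore
$$h(P)+h(\nu)\le d\log(2\pi e),$$
which is a case of the symmetrized Talagrand inequality of Fathi (2018). By (2), $\mathbb E_\nu\log\det H=h(P)-h(\nu)$. Thus
$$\begin{aligned}\mathbb E_\nu\operatorname{tr}\ell(H)&=\operatorname{tr}\mathrm{Cov}(P)-d-h(P)+h(\nu)\\&\le\operatorname{tr}\mathrm{Cov}(P)+d\log2\pi-2h(P)=2\,\mathrm{KL}(P\|\gamma).\end{aligned}$$

The function $\ell$ grows only linearly, so (6) does not control the squares of large eigenvalues. For these we use Lemma 5. Choose a smooth convex $u$ that vanishes on $(-\infty,2]$ and equals $t-3$ on $[4,\infty)$, and let $v(t)=9u(t/9)$. For $t\ge0$,
$$0\le u(t)\le t,\qquad (t-27)_+\le v(t)\le t,\qquad u'(t),v'(t)\in[0,1].$$

We check (5) with $\kappa=5/4$, assuming $x\ge y$. If $x\le18$, the right side vanishes and the left side is nonnegative. If $x>18$, convexity gives $u[x,y]\ge u(x)/x\ge5/6$. The left side is then at least $\frac5{12}x^2+\frac56xy\ge\frac54xy$, while $v[x,y]^2\le1$.

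Since $0\preceq\mathbb E_\nu v(H)\preceq\mathbb E_\nu H\preceq I$, we have $\|\mathbb E_\nu v(H)\|^2\le\mathbb E_\nu\operatorname{tr}v(H)$. Lemma 5 therefore yields
$$\mathbb E_\nu\operatorname{tr}w(H)\ge0,\qquad w(t):=4tu(t)+5v(t)-5v(t)^2.$$
For $0<t\le2$, we have $w(t)=0$ and $(t-1)^2\le8\ell(t)$. For $t\ge2$, we have $\ell(t)\ge t/7$, so
$$(t-1)^2+w(t)\le5t^2+5t-5(t-27)_+^2\le275\,t\le2000\,\ell(t).$$
Summing over eigenvalues gives $\mathbb E_\nu\|H-I\|^2\le2000\,\mathbb E_\nu\operatorname{tr}\ell(H)$. Now use (6). ∎

### 3.2 Bounding the Jacobian of the transport map

Let $P,P'$ be log-concave, and let $\Phi$ be the Brenier map from $P$ to $P'$. It is the gradient of a convex function, whose almost-everywhere Hessian we denote by $J$. By McCann (1997), for $P$-almost every $x$ the matrix $J(x)$ is positive definite and
$$p(x)=p'(\Phi(x))\det J(x).$$
Moreover, the Brenier map from $P'$ to $P$ has Jacobian $J(x)^{-1}$ at $\Phi(x)$. The change of variables formula also holds for the interpolating maps $\Phi_t(x)=(1-t)x+t\Phi(x)$. In particular,
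$$h(P')-h(P)=\mathbb E\log\det J(X). \tag{7}$$

The next lemma is a form of the above-tangent inequality of Cordero-Erausquin (2002). We include a proof.

**Lemma 7.** *For log-concave $P,P'$, we have $\mathbb E\operatorname{tr}\psi(J)\le\delta$.*

*Proof.* Since $\psi(t)=\psi(1/t)$, the left side is symmetric in $P$ and $P'$. So we may assume $\delta=\mathrm{KL}(P'\|P)<\infty$. Write $p=e^{-V}$ and $\Delta=\mathbb E[V(\Phi(X))-V(X)]$. Then $\delta=\Delta-\mathbb E\log\det J$.

The law of $\Phi_t(X)$ has nonnegative KL divergence from $P$. Changing variables and using convexity of $V$, we get for $0<t<1$
$$\mathbb E\log\det\big(I+t(J-I)\big)\le\mathbb E[V(\Phi_t(X))-V(X)]\le t\Delta.$$
As $t\downarrow0$, the quantity $t^{-1}\log(1+t(j-1))$ increases to $j-1$, and for $t\le\frac12$ it is at least $-2\log2$. Monotone convergence gives $\mathbb E\operatorname{tr}(J-I)\le\Delta$. Hence $\mathbb E\operatorname{tr}\ell(J)\le\delta$, and the lemma follows from $\psi\le\ell$. ∎

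### 3.3 Comparing the covariances

Now let $P,P'$ be regular, with $\delta<\infty$. Applying the same invertible affine map to both changes neither $\delta$ nor their negentropies. We may therefore assume that $P$ is centered and that
$$\mathrm{Cov}(P)=\operatorname{diag}(a_i^2),\qquad\mathrm{Cov}(P')=\operatorname{diag}(r_i^2a_i^2),\qquad a_i,r_i>0.$$
By rescaling coordinates, we can give the $a_i$ any positive values while keeping the ratios $r_i$ fixed. The fields $\tau$ and $J$ always refer to the chosen coordinates. This use of rescaling follows Letwin's (2026) treatment of quadratic forms.

**Lemma 8.** *For every choice of the $a_i$,*
$$\mathbb E\operatorname{tr}\big((J-I)\tau\big)\le\sum_ia_i^2(r_i-1).$$

*Proof.* Since $P'$ has bounded support, $\Phi$ is the gradient of a Lipschitz convex function on $\mathbb R^d$. Apply (3) to mollifications of $\Phi$. They converge to $\Phi$ boundedly and almost everywhere. Their Jacobians are positive semidefinite and converge to $J$ almost everywhere. As $\tau\succeq0$, Fatou's lemma gives
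$$\mathbb E\operatorname{tr}(J\tau)\le\mathbb E[X\cdot\Phi(X)]=\sum_i\mathrm{Cov}(X_i,\Phi_i(X))\le\sum_ia_i^2r_i.$$
Subtract $\mathbb E\operatorname{tr}\tau=\sum_ia_i^2$. ∎

We also need the slicing theorem of Klartag and Lehec (2025a), in its equivalent entropic form (Bobkov and Madiman, 2011b): every log-concave distribution on $\mathbb R^m$ has negentropy at most $C_0m$.

**Lemma 9.** *We have $\sum_i\psi(r_i)\le C_1\delta$.*

*Proof.* Since $\tau\succeq0$, we have $\operatorname{tr}((I-J)\tau)\le\|(I-J)_+\|\,\|\tau\|$. By (1), $\|(I-J)_+\|^2\le2\operatorname{tr}\psi(J)$. Lemmas 8, 7 and 6(a) thus give
$$\sum_ia_i^2(1-r_i)\le2\sqrt\delta\,\Big(\sum_ia_i^4\Big)^{1/2}$$
for all positive $a_i$. Let $a_i^2\to(1-r_i)_+$, and then repeat the argument with $P$ and $P'$ exchanged. This yields
$$\sum_i(1-r_i)_+^2\le4\delta,\qquad\sum_i(1-1/r_i)_+^2\le4\delta. \tag{8}$$
By (1), the indices with $\frac12\le r_i\le2$ contribute at most $16\delta$ to $\sum_i\psi(r_i)$.

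Let $E=\{i:r_i>2\}$, and suppose it is nonempty. By (8), $|E|\le16\delta$. The marginals $P_E,P'_E$ on these coordinates are log-concave, and by data processing one of their two KL divergences is at most $\delta$. Applying (7), (1) and Lemma 7 to the marginals gives
$$h(P'_E)-h(P_E)\le|E|+\delta.$$
The definition of negentropy and the slicing theorem now give
$$\begin{aligned}\sum_{i\in E}\psi(r_i)\le\sum_{i\in E}\log r_i&=N(P'_E)-N(P_E)+h(P'_E)-h(P_E)\\&\le16(C_0+1)\delta+\delta.\end{aligned}$$
The indices with $r_i<\frac12$ are handled by exchanging $P$ and $P'$. ∎

### 3.4 Putting things together

Choose $a_i=\min\{1,1/r_i\}$, so that $\mathrm{Cov}(P)\preceq I$. For $a\le1$ we have $\frac12\ell(a^2)=\ell(a)+\frac12(1-a)^2\le2\ell(a)$. Also $\ell(a_i)\le\psi(r_i)$. Lemma 9 therefore gives
$$\mathrm{KL}(P\|\gamma)=N(P)+\tfrac12\sum_i\ell(a_i^2)\le N(P)+2C_1\delta. \tag{9}$$

By (7), $N(P)-N(P')=\mathbb E\log\det J-\sum_i\log r_i$. Combining this with Lemma 8,
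$$N(P)-N(P')\le\sum_i\big[a_i^2(r_i-1)-\log r_i\big]+\mathbb E\big[\log\det J-\operatorname{tr}((J-I)\tau)\big]. \tag{10}$$

Consider the sum first. If $r_i\le1$, its $i$th term equals $\psi(r_i)$. If $r_i>1$, that term is at most $1-1/r_i-\log r_i\le0$. So the sum is at most $C_1\delta$.

For the expectation, we use the scalar inequality
$$\log j-(j-1)t\le\psi(j)+\sqrt{2\psi(j)}\,|t-1|\qquad(j>0,\ t\ge0). \tag{11}$$
If $j\le1$, the left side equals $-\ell(j)+(1-j)(t-1)$. If $j>1$, it is at most
$$\log j-(1-1/j)t=\psi(j)+(1-1/j)(1-t).$$
In both cases (11) follows from (1).

At each point, work in an orthonormal eigenbasis of $J$. Apply (11) to each eigenvalue, with $t$ the corresponding diagonal entry of $\tau$. By Cauchy–Schwarz and Lemma 7, the expectation in (10) is at most
$$\delta+\sqrt{2\delta\,\mathbb E\|\tau-I\|^2}.$$
Lemma 6(b) and (9) now give, for some $C_2\ge1$,
$$N(P)-N(P')\le C_2\Big(\delta+\sqrt{\delta N(P)}\Big).$$

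If $N(P)>\delta$, divide by $\sqrt{N(P)}+\sqrt{N(P')}$ to get $\sqrt{N(P)}-\sqrt{N(P')}\le2C_2\sqrt\delta$. If $N(P)\le\delta$, this bound is immediate. Since $\delta$ is symmetric in the two measures,
$$\Big|\sqrt{N(P)}-\sqrt{N(P')}\Big|\le2C_2\sqrt\delta. \tag{12}$$

Finally, let $P,Q$ be regular with the same support, and let $\mu$ have density proportional to $\sqrt{pq}$. Then $\mu$ is regular, and
$$\mathrm{KL}(\mu\|P)+\mathrm{KL}(\mu\|Q)=2B(P,Q).$$
Applying (12) to the pairs $(P,\mu)$ and $(\mu,Q)$ gives
$$\Big|\sqrt{N(P)}-\sqrt{N(Q)}\Big|\le4C_2\sqrt{B(P,Q)}.$$
Appendix B extends this to all log-concave $P,Q$. Taking $Q$ Gaussian gives $B(P,Q)\ge cN(P)$, and $B(P,\gamma_P)\le N(P)/2$ is Jensen's inequality. This proves Theorem 1. ∎

## 4 Proofs of Theorem 2 and the corollaries

We express the Hessian and the asymptotic covariance through one matrix, and bound that matrix on both sides in terms of $B$. Theorem 1 then converts these bounds into bounds in terms of $N$.

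### 4.1 Bounding the Hessian in terms of overlap

Let $q$ be any density that is positive wherever $p_*$ is, and put
$$A=\int\frac{p_*q}{p_*+q}\,TT^\top.$$
Direct differentiation gives $\nabla^2L(\theta_*)=A/2$. Theorem 3 of Gutmann and Hyvärinen (2012) gives the asymptotic covariance of $\sqrt n(\hat\theta_n-\theta_*)$ as
$$A^{-1}-2A^{-1}zz^\top A^{-1},\qquad z=\int\frac{p_*q}{p_*+q}\,T.$$
The vector $z$ is the last column of $A$, so the correction affects only the last diagonal entry. Hence $\Sigma$ is the $S$-block of $A^{-1}$. By the Schur complement formula, the $S$-block of $F^{-1}$ is $\mathcal I^{-1}$.

**Lemma 10.** *If $P_*$ is log-concave and $B=B(P_*,Q)$, then*
$$c_ke^{-(4k+2)B}F\preceq A\preceq C_ke^{-B/2}F.$$

*Proof.* Fix $v$ with $v^\top Fv=1$ and let $g=v^\top T$. This is a polynomial of degree at most $k$ with $\mathbb E_{P_*}g^2=1$. For such polynomials under a log-concave measure, Carbery and Wright (2001, Theorems 7 and 8) show that
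$$\mathbb E_{P_*}g^4\le C_k,\qquad P_*(|g|\le\varepsilon)\le Ck\,\varepsilon^{1/k}\quad\text{for all }\varepsilon>0.$$

The upper bound follows by Cauchy–Schwarz, as in Lee et al. (2022):
$$v^\top Av\le\int\min(p_*,q)\,g^2\le\Big(\int\min(p_*,q)\Big)^{1/2}\big(\mathbb E_{P_*}g^4\big)^{1/2}\le C_ke^{-B/2}.$$

For the lower bound, let $a=\int p_*q/(p_*+q)$. Cauchy–Schwarz gives $e^{-2B}\le a\int(p_*+q)=2a$. Take $\varepsilon=(a/(2Ck))^k$. Since $p_*q/(p_*+q)\le p_*$, the set $\{|g|\le\varepsilon\}$ contributes at most $a/2$ to the integral defining $a$. Therefore
$$v^\top Av\ge\varepsilon^2a/2\ge c_ke^{-(4k+2)B}.\qquad∎$$

### 4.2 Putting things together

*Proof of Theorem 2.* For a Gaussian $Q$, Theorem 1 gives $B\ge cN$. For a mixture $q=\sum_{i=1}^mw_iq_i$ of Gaussians,
$$e^{-B}\le\sum_i\sqrt{w_i}\int\sqrt{p_*q_i}\le\sqrt m\,e^{-cN}.$$
For $Q=\gamma_{P_*}$ we have $B\le N/2$. Substituting into Lemma 10 gives the Hessian bounds in (a) and (b). Inverting and taking $S$-blocks gives the bounds on $\Sigma$.

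For (c), both $P_*(p_*\le q)$ and $Q(p_*\ge q)$ are at most $e^{-B}$. So with probability at least $1-2ne^{-cN}$, the function $\log(p_*/q)$ is positive at every data point and negative at every noise point. Write $q=p_{\theta_0}$. At $\theta=\theta_0+s(\theta_*-\theta_0)$ the log-odds equal $s\log(p_*/q)$, so on this event $L^n\to0$ as $s\to\infty$. Since $L^n$ is strictly positive, it has no minimizer. ∎

*Proof of Corollary 3.* Let $C\ge1$ be the constant of Theorem 1, let $G$ have density $g$, and put $W=\log(p(X)/g(X))$. For $0<\varepsilon\le\frac12$, let $\mu\propto p^{1-\varepsilon}g^\varepsilon$, which is log-concave, and set $\delta=\mathrm{KL}(\mu\|P)$.

Since $B(\mu,P)\le\delta$, Theorem 1 gives $\mathrm{KL}(\mu\|G)\ge N(\mu)\ge N-2C\sqrt{N\delta}$. Hence
$$\begin{aligned}-\log\mathbb Ee^{-\varepsilon W}&=\varepsilon\,\mathrm{KL}(\mu\|G)+(1-\varepsilon)\delta\\&\ge\varepsilon N-2C\varepsilon\sqrt{N\delta}+\delta/2\ \ge\ \varepsilon N-2C^2\varepsilon^2N.\end{aligned}$$
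For $0<t\le N$, Markov's inequality with $\varepsilon=t/(4C^2N)$ gives $\Pr[W\le N-t]\le e^{-t^2/(8C^2N)}$. ∎

*Proof of Corollary 4.* Since $N(P_0)=0$, summing Theorem 1 along the sequence gives
$$\sqrt{N(P_*)}\le C\sum_{j=1}^K\sqrt{B(P_{j-1},P_j)}.$$
The largest term gives the first claim. The second follows from Lemma 10, as in the proof of Theorem 2(a). ∎

## 5 Examples

**Dependent coordinates.** For the uniform distribution on a simplex, $N=(\frac12\log(2\pi/e)+o(1))\,d$. Every Gaussian noise, and every mixture of subexponentially many Gaussians, is therefore exponentially inefficient. For the uniform distribution on a Euclidean ball, Stirling's formula gives $N=\frac12\log d+O(1)$. There the moment-matched Gaussian loses only a polynomial factor, between $c_kd^{c}$ and $C_kd^{k+1/2}$.

**The exponent in Corollary 4 is sharp.** Let $P_*=\hat P^{\otimes d}$ be the isotropic quartic distribution of Lee et al., so that $N(P_*)=\Theta(d)$. Let $\hat q$ be the standard normal density on $\mathbb R$. Take $P_j$ to be the product of $d$ copies of the log-concave density proportional to $\hat p^{\,j/K}\hat q^{\,1-j/K}$.

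The function $\lambda(\alpha)=\log\int\hat p^{\,\alpha}\hat q^{\,1-\alpha}$ has bounded second derivative on $(0,1)$. Indeed, $\lambda''(\alpha)$ is the variance of a fixed polynomial under densities with uniformly Gaussian tails. Thus, for every $j$,
$$B(P_{j-1},P_j)=d\Big[\tfrac12\lambda\big(\tfrac{j-1}K\big)+\tfrac12\lambda\big(\tfrac jK\big)-\lambda\big(\tfrac{2j-1}{2K}\big)\Big]\le\frac{Cd}{K^2}.$$

**Log-concavity cannot be dropped.** With the same $P_*$, let $P=\frac12\gamma+\frac12P_*$. Then $N(P)\ge\frac12N(P_*)-\log2=\Omega(d)$, whereas $B(P,\gamma)\le\frac12\log2$. So Theorem 1 already fails for a mixture of two log-concave distributions.

## 6 Conclusion

For log-concave data, one affine invariant determines the overlap with the best Gaussian, the flatness of the NCE loss, and the loss of statistical efficiency, up to constants in the exponent. The failure that Lee et al. found in a product example thus occurs whenever the negentropy is large, with no independence or smoothness assumption.

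Two questions remain open. One is the best constant in Theorem 1. The other concerns contrastive estimation of mutual information: for jointly log-concave $(X,Y)$, is $B(P_{XY},P_X\otimes P_Y)$ at least a universal constant times $I(X;Y)$?

## A Cutoff functions for Lemma 5

We use cutoffs of the form in Chen and Klartag (2026, Appendix A). Since $\varphi$ is convex and $e^{-\varphi}$ is integrable, the sublevel sets of $\varphi$ are compact. By regularity of $P$, the function $\mathcal L\varphi=d-\nabla V(\nabla\varphi)\cdot\nabla\varphi$ is bounded in absolute value by some $M<\infty$.

Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_r=\eta(\varphi/r)$. Then $\chi_r$ is compactly supported, $\chi_r\to1$ pointwise, and
$$\mathcal L\chi_r=r^{-1}\eta'(\varphi/r)\,\mathcal L\varphi+r^{-2}\eta''(\varphi/r)\,\Gamma(\varphi,\varphi).$$
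The first term is $O(1/r)$ uniformly. For the second, choose a bounded smooth nonincreasing $\zeta$ that vanishes on $[3,\infty)$ and satisfies $-\zeta'\ge|\eta''|$. Integration by parts gives
$$r^{-1}\int|\eta''(\varphi/r)|\,\Gamma(\varphi,\varphi)\,d\nu\le\int\zeta(\varphi/r)\,\mathcal L\varphi\,d\nu\le M\sup\zeta.$$
Hence $\int|\mathcal L\chi_r|\,d\nu=O(1/r)$.

## B Removing the regularity assumption

Let $P,Q$ be log-concave, and assume $B(P,Q)<\infty$, since otherwise there is nothing to prove. Define $P^{(s)}$ by convolving $P$ with $\mathcal N(0,I/s)$ and conditioning on the ball $\{|x|<s\}$. Define $Q^{(s)}$ in the same way. The convolved densities are smooth, positive and log-concave, so $P^{(s)}$ and $Q^{(s)}$ are regular with the same support.

Every log-concave density satisfies $p(x)\le\beta e^{-\alpha|x|}$ for some $\alpha,\beta>0$. For $s\ge1$, convolution multiplies this bound by at most $\mathbb Ee^{\alpha|Z|}$, where $Z\sim\gamma$. So for large $s$, the densities $p^{(s)}$ and $q^{(s)}$ share an exponentially decaying envelope. They converge to $p$ and $q$ at every continuity point, and hence almost everywhere.

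Dominated convergence gives convergence of the means, the covariances and $\int\sqrt{p^{(s)}q^{(s)}}$. It also gives convergence of the entropies, because $|t\log t|$ is at most a constant times $\sqrt t$ on bounded intervals. Therefore $N(P^{(s)})\to N(P)$, $N(Q^{(s)})\to N(Q)$ and $B(P^{(s)},Q^{(s)})\to B(P,Q)$. The inequality of Section 3.4 passes to the limit.
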